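# The Price of an Unknown Degree in Accelerated Extremum Seeking: Sharp Oscillation Exponents for Memoryless Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small the residual oscillations of an extremum seeking (ES) law can be when the same law must converge exponentially on costs of several degrees. We consider memoryless laws that are $L$-Lipschitz in the measured cost. The costs have one variable, an unknown optimal value, and a derivative comparable to that of $|x-x^\ast|^m$ for an integer $m\ge2$. We prove that residuals $O(L^{-s_m})$, at rates independent of $L$, are simultaneously attainable if and only if every pair of admissible degrees $\ell,m$ satisfies
$$s_\ell+(m-2)s_m\le1\qquad\text{or}\qquad s_\ell\le\frac{m-1}{\ell(m-2)+1}.$$
For control-affine laws with fixed vector fields, such as the recent combination of first- and higher-order Lie brackets, the exact condition is the first alternative alone. With no bound on the degree, one memoryless design attains $s_m=1/m$ for all $m$, and no exponent can be raised without lowering others. The characterization extends to a class of convex multi-variable costs.

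## I. Introduction

Consider the extremum seeking system
$$\dot x=F(t,J(x)),\tag{1}$$
where the cost $J$ is available only through its current value. We call the law $F$ *memoryless*, since it has no state other than $x$. It has *gain* at most $L$ if
$$|F(t,y)-F(t,\tilde y)|\le L|y-\tilde y|\quad\text{for all }t,y,\tilde y.\tag{2}$$
The gain bounds the effect of a measurement error on the velocity. For control-affine laws with given Lipschitz vector fields, it is at most a constant times the amplitude of the dithers.

Lie bracket approximations are a standard tool for designing such systems [1], [2], [3]. First-order brackets produce a gradient flow, which decays only polynomially when $J-J^\ast\sim|x-x^\ast|^m$ with $m>2$ [3]. The higher-order theory of [4] was used in [5] to recover practical exponential convergence for a known degree $m$. Grushkovskaya and Eisa [6] then excited several brackets at once and obtained the Lie bracket system $\dot{\bar x}=-\sum_{k=0}^q\gamma_{2k+1}J^{(2k+1)}(\bar x)$. Under sign and growth conditions on these derivatives, their law handles every even degree up to $M=2q+2$. They leave two problems open: reducing the large oscillations of the design, and treating a completely unknown degree.

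Several other works are related. The discrete-time method of [7] handles an unknown degree by estimating it, which requires memory. A dither of fixed amplitude makes the averaged classical scheme locally exponentially stable on strictly convex scalar costs [8]. Speed and accuracy have been quantified for a particular scheme in [9], [10]. In continuum-armed bandits, unknown smoothness has a polynomial price, and the simultaneously attainable rates are known [11], [12]. We borrow that way of posing the question, although the obstruction there is statistical and ours is dynamical. We are not aware of an earlier lower bound that couples the performance of an ES law on different degrees.

**Motivation & Contribution.** The law of [6] has gain $L\asymp\omega^{1-1/M}$ at frequency $\omega$. The dither of its highest bracket moves the state by about $\omega^{-1/M}\asymp L^{-1/(M-1)}$, even on a quadratic cost. A law built for quadratic costs alone oscillates by only $O(L^{-1})$. How much of this loss is forced by not knowing the degree?

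We answer this question exactly at the level of exponents, for costs of power-like growth (Assumption 1), an unknown optimal value, and exponential rates independent of $L$.

- **With fixed vector fields, the whole loss is forced.** If such a law has exponent $1/(M-1)$ at degree $M$, it has no better exponent at any lower degree, whatever dithers and brackets it uses. Moreover, a rescaled first-order law attains every set of exponents attainable in this class.
- **General memoryless laws do better, up to a sharp limit.** While keeping the exponent $1/(M-1)$ at degree $M$, they can attain $(M-1)/(m(M-2)+1)$ at all degrees $m\le M$, and no more.
- **A completely unknown degree costs one degree.** The exponents $1/m$ are attainable for all $m$ at once, against $1/(m-1)$ for a known degree. They are Pareto optimal.

We extend these results to convex multi-variable costs under Assumption 2. We also show that, in one variable, memory removes the trade-off up to a logarithm.

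## II. Problem Statement and Main Idea

We start with single-variable costs. For an integer $m\ge2$, we say that $J$ has *degree* $m$ if it satisfies the following assumption.

**Assumption 1.** *$J\in C^1(\mathbb R;\mathbb R)$, and there are $x^\ast\in\mathbb R$ and $\beta\ge1$ such that*
$$\beta^{-1}|x-x^\ast|^m\le(x-x^\ast)J'(x)\le\beta|x-x^\ast|^m\quad\text{for all }x.$$

This is the condition imposed on the first derivative in [6]. We impose none on higher derivatives. The quantities $x^\ast$, $\beta$ and $J^\ast=J(x^\ast)$ are unknown.

A *design* is a family $(F_L)_{L\ge1}$ of memoryless laws such that $F_L$ satisfies (2), is measurable in $t$, and has $F_L(\cdot,0)$ locally bounded. No periodicity and no bound on amplitudes or frequencies are assumed. The design has *fixed vector fields* if
$$F_L(t,y)=\sum_{i=1}^Ng_i(y)u_i^L(t),\tag{3}$$
where $N$ and the locally Lipschitz functions $g_i$ do not depend on $L$, and the inputs $u_i^L$ are measurable and locally bounded. The design of [6], parametrized by its gain, is of this type.

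Let $\mathcal M\subset\{2,3,\dots\}$ be a nonempty set of degrees, finite or infinite. A *profile* is a family $s=(s_m)_{m\in\mathcal M}$ of positive numbers. A design *attains* $s$ if, for every $m\in\mathcal M$, every cost of degree $m$ and every $\delta>0$, there are $K,\lambda,C,L_0>0$ such that
$$|x(t)-x^\ast|\le K|x(0)-x^\ast|e^{-\lambda t}+CL^{-s_m},\qquad t\ge0,\tag{4}$$
whenever $L\ge L_0$ and $|x(0)-x^\ast|\le\delta$. This is practical exponential stability with a quantified residual. The constants may depend on the cost, but not on $L$.

Define
$$\sigma(\ell,m):=\frac{m-1}{\ell(m-2)+1}.$$
We will show that the profiles attainable with fixed vector fields are exactly those with
$$s_\ell+(m-2)s_m\le1\quad\text{for all }\ell,m\in\mathcal M,\tag{5}$$
and that the profiles attainable by arbitrary designs are exactly those with
$$s_\ell+(m-2)s_m\le1\ \text{ or }\ s_\ell\le\sigma(\ell,m),\quad\text{for all }\ell,m\in\mathcal M.\tag{6}$$
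The number $\sigma(\ell,m)$ decreases in $m$, equals $1/(\ell-1)$ at $m=\ell$, and tends to $1/\ell$. For $\ell=m$, both alternatives in (6) read $s_m\le1/(m-1)$. These diagonal conditions imply the first alternative for all $\ell\ge m$.

The idea is as follows. Suppose that a law holds the state within $\rho_\ell$ of a minimum of degree $\ell$. Since $J^\ast$ is unknown, it must do so at every height in some range. This limits its mean speed on a slope $p$ to about $L(\rho_\ell p+\rho_\ell^\ell)$. Exponential decay on $|x|^m$ requires a speed of order $r$ at distance $r$, so we need
$$r\lesssim L\big(\rho_\ell r^{m-1}+\rho_\ell^\ell\big)\quad\text{for }\rho_m\le r\le1.$$
The first alternative in (6) says that the first term suffices. The second says that the second term takes over before the first one fails. With fixed vector fields, the second term is a motion shared by nearby solutions, so it cannot bring them together.

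## III. Main Results

### A. Lower Bounds on the Residual

We first give a non-asymptotic estimate for a single law.

**Lemma 1.** *Let $F$ have gain at most $L$. Let $I=[v_0,v_0+\eta]$ with $\eta>0$, and let $K\ge1$, $\lambda>0$, $\rho_\ell,\rho_m\in(0,1]$. Suppose that, for $k\in\{\ell,m\}$ and all $v\in I$, the solutions of (1) with $J=v+|x|^k$ and $|x(0)|\le1$ satisfy*
$$|x(t)|\le K|x(0)|e^{-\lambda t}+\rho_k,\qquad t\ge0.$$
*Put $T=\lambda^{-1}\ln(4K)$. If $r\ge4\rho_m$ and $p:=m(2Kr)^{m-1}\le\min\{1,\eta\}$, then*
$$r/2\le4\rho_\ell+LT\big(8\rho_\ell p+2\rho_\ell^\ell\big).\tag{7}$$
*If $F$ also has the form (3), then*
$$r/4\le(2LT+1)(6+3\Gamma)\rho_\ell p,\tag{8}$$
*where $\Gamma$ depends only on $I$ and the functions $g_i$.*

*Proof.* Let $G_{t_1,t_2}(v)=\int_{t_1}^{t_2}F(t,v)\,dt$. For $v\in I$, let $\xi$ be the solution for the cost $v+|x|^\ell$ with $\xi(0)=0$. Then $|\xi(t)|\le\rho_\ell$, so $|\dot\xi(t)-F(t,v)|\le L\rho_\ell^\ell$. Hence
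$$|G_{t_1,t_2}(v)|\le2\rho_\ell+L\rho_\ell^\ell(t_2-t_1),\qquad v\in I,\quad 0\le t_1\le t_2.\tag{9}$$

Now take $J=v_0+|x|^m$, and let $x,\tilde x$ be the solutions starting at $r$ and at $0$. Both stay in $\{|x|\le2Kr\}$. On this set $J$ is $p$-Lipschitz and $0\le J-v_0\le(2Kr)^m\le p\le\eta$. Moreover, $|x(T)|\le r/2$ and $|\tilde x(T)|\le r/4$.

On an interval $[t_1,t_1+\tau]$, put $d=\max_t|x(t)-x(t_1)|$. By (2),
$$\big|x(t)-x(t_1)-G_{t_1,t}(J(x(t_1)))\big|\le Lp\tau d.\tag{10}$$
If $\tau\le1/(2Lp)$, then (9) and (10) give $d\le4\rho_\ell+2L\rho_\ell^\ell\tau$. Split $[0,T]$ into at most $2LpT+1$ such intervals. Since $|x(T)-x(0)|\ge r/2$, summation gives (7).

For (8), split $[0,T]$ into at most $2LT+1$ intervals $[t_1,t_2]$ of length at most $1/(2L)$. On each of them, $d\le5\rho_\ell$, and the right-hand side of (10) is at most $3\rho_\ell p$. The same holds for $\tilde x$. Also, $\sup_I|G_{t_1,t_2}|\le3\rho_\ell$ by (9).

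The function $G_{t_1,t_2}|_I$ lies in the span of the $g_i|_I$. On this finite-dimensional space, the Lipschitz constant is at most some $\Gamma$ times the supremum norm. Since $|J(x(t_1))-J(\tilde x(t_1))|\le p$, the difference $x-\tilde x$ changes by at most $(6+3\Gamma)\rho_\ell p$ on each interval. Its total change on $[0,T]$ is at least $r/4$, which proves (8). ∎

**Theorem 1.** *Every attainable profile satisfies (6). Every profile attainable with fixed vector fields satisfies (5). Both conclusions hold even if (4) is required only for $\delta=1$ and the costs $v+|x|^m$ with $v\in[0,1]$, $m\in\mathcal M$.*

*Proof.* Fix $\ell,m\in\mathcal M$. For $\nu\in\mathbb N$, let $E_\nu$ be the set of $v\in[0,1]$ for which (4) holds for both $v+|x|^\ell$ and $v+|x|^m$, with $\delta=1$, $K=C=L_0=\nu$ and $\lambda=1/\nu$. These sets cover $[0,1]$, and they are closed by continuous dependence of solutions on $v$. By Baire's theorem, some $E_\nu$ contains an interval $I$. Thus Lemma 1 applies for all large $L$, with $\rho_k=\nu L^{-s_k}$ and with $I,K,\lambda$ independent of $L$.

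For fixed vector fields, take $r=4\rho_m$ in (8). Then $L\rho_\ell\rho_m^{m-2}$ is bounded away from zero as $L\to\infty$, which is (5).

In general, take $r=L^{-\theta}$ in (7), with $0<\theta<\min\{s_\ell,s_m\}$. The term $4\rho_\ell$ is $o(r)$, and comparison of exponents gives
$$\min\{s_\ell+(m-2)\theta,\ \ell s_\ell-\theta\}\le1.\tag{11}$$
For $\ell=m$, letting $\theta\uparrow s_m$ yields $s_m\le1/(m-1)$. This settles all pairs with $\ell\ge m$.

Suppose that both alternatives fail for some $\ell<m$. Then $s_\ell>\sigma(\ell,m)\ge1/(m-1)\ge s_m$. Put $\theta_0=(1-s_\ell)/(m-2)\ge0$. Failure of the first alternative means $\theta_0<s_m$. Failure of the second means $\ell s_\ell-\theta_0>1$. Any $\theta$ slightly larger than $\theta_0$ then contradicts (11). ∎

**Remark 1.** The uncertainty in $J^\ast$ is essential to this argument. When $J^\ast$ is known, one can use vector fields that vanish at the minimum [3].

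### B. Extremum Seeking Design

We now attain every profile allowed by Theorem 1. The building block is the bounded update law of Scheinker and Krstić [2], written as
$$\dot x=Lh\cos\psi,\qquad\psi=Lpt+J(x)/h+\varphi,\tag{12}$$
with $h,p>0$ and an arbitrary constant phase $\varphi$. Its gain is $L$. Put $a=h/p$.

The next lemma holds at every frequency. It limits an uphill excursion in two ways: in position by $a$, and in cost by $h$. Limiting cost excursions through a feedback that is periodic in the output is an idea from sliding mode ES [13].

**Lemma 2.** *Let $J\in C^1$, and let $x$ solve (12) on $[t_1,t_2]$ with $J'(x(t))\ge0$ throughout. Put $\tau=t_2-t_1$.*

*(a) We have $x(t_2)-x(t_1)\le2a$ and $J(x(t_2))-J(x(t_1))\le2\pi h$.*

*(b) If $Lp\tau$ is a positive multiple of $2\pi$, then $x(t_2)\le x(t_1)$.*

*(c) If, in addition, $0\le\alpha\le J'(x(t))\le Qp$ throughout, then*
$$x(t_1)-x(t_2)\ge\frac{La\alpha\tau}{4(2+Q)^2}-2a.$$

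*The mirror statements hold if $J'(x(t))\le0$ throughout.*

*Proof.* We have $\dot\psi=L(p+J'(x)\cos\psi)$. Hence $z=x-a\sin\psi$ satisfies
$$\dot z=-LaJ'(x)\cos^2\psi\le0.\tag{13}$$
This gives the first bound in (a).

Put
$$\Delta(t)=\psi(t)-\psi(t_1)=Lp(t-t_1)+\frac{J(x(t))-J(x(t_1))}{h}.$$
If $\Delta(t)\in2\pi\mathbb Z$, then $x(t)-x(t_1)=z(t)-z(t_1)\le0$. Since $J$ is nondecreasing on the range of $x$, we get the implication
$$\Delta(t)\in2\pi\mathbb Z\ \Longrightarrow\ x(t)\le x(t_1)\ \text{ and }\ \Delta(t)\le Lp(t-t_1).\tag{14}$$
Thus $\Delta$ never reaches the least multiple of $2\pi$ greater than $Lp\tau$. So $\Delta(t_2)<Lp\tau+2\pi$, which is the second bound in (a).

In case (b), (14) prevents $\Delta$ from reaching $Lp\tau$ before $t_2$. If $\Delta(t_2)=Lp\tau$, then (14) gives the claim. Otherwise $\Delta(t_2)<Lp\tau$, so $J(x(t_2))<J(x(t_1))$ and $x(t_2)<x(t_1)$.

For (c), note that
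$$\tfrac{d}{dt}(\sin\psi\cos\psi)=(2\cos^2\psi-1)\dot\psi\le-Lp+Lp(2+Q)|\cos\psi|.$$
Integrating and using $Lp\tau\ge2$, we obtain $\int_{t_1}^{t_2}|\cos\psi|\,dt\ge\tau/(2(2+Q))$. By the Cauchy–Schwarz inequality, $\int_{t_1}^{t_2}\cos^2\psi\,dt\ge\tau/(4(2+Q)^2)$. Now integrate (13).

The mirror statements follow on replacing $x$ by $-x$ and $\varphi$ by $\varphi+\pi$. ∎

A *schedule* is a finite list of stages $(h_j,p_j,T_j)$ such that each $Lp_jT_j$ is a positive multiple of $2\pi$ and $\sum_jT_j\le16$. Stage $j$ applies (12) with parameters $h_j,p_j$ for a time $T_j$. One pass through the list is a *sweep*, and sweeps are repeated forever. The switching times are fixed in advance, so the resulting law is memoryless and has gain $L$.

Write $a_j=h_j/p_j$. For $\rho\in(0,1]$ and $\mu>0$, we call the schedule *$(m,\rho,\mu)$-adapted* if:

- S1) $h_j\le\rho p_j+\rho^m$ for every $j$;
- S2) for every $r\in[\rho,1]$, some $j$ satisfies $p_j\ge r^{m-1}$ and $La_jT_jr^{m-2}\ge\mu$.

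Condition S1 makes every stage harmless at degree $m$. Condition S2 provides an effective stage at each distance from the minimizer.

**Proposition 1.** *Let $J$ have degree $m$, and let the schedule be $(m,\rho,\mu)$-adapted. For any $\delta>0$ and $K>1$, there are $\lambda,C>0$, depending only on $m,\beta,\mu,\delta,K$, such that*
$$|x(t)-x^\ast|\le K|x(t_0)-x^\ast|e^{-\lambda(t-t_0)}+C\rho$$
*whenever $t\ge t_0\ge0$ and $|x(t_0)-x^\ast|\le\delta$.*

*Proof.* Let $x^\ast=0$ and $B=4m\beta$.

*Step 1: excursions do not accumulate.* By S1,
$$a_j\le2\rho\ \text{ if }p_j\ge\rho^{m-1},\qquad h_j\le2\rho^m\ \text{ otherwise}.\tag{15}$$
Moving a distance $d$ away from $0$, on one side of it, raises $J$ by at least $d^m/(m\beta)$. Consider a part of a stage on which $x$ does not change sign. By Lemma 2(a) and (15), $|x|$ grows there by at most $\max\{4,(4\pi m\beta)^{1/m}\}\rho\le B\rho$. If $x$ has zeros, we apply this bound from the last one. Together with Lemma 2(b), this shows that:

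- over any part of a stage, $|x|$ grows by at most $B\rho$;
- over a complete stage, $\max\{|x|,B\rho\}$ does not grow.

Consequently,
$$|x(t_2)|\le|x(t_1)|+2B\rho\quad\text{for all }t_2\ge t_1\ge t_0.\tag{16}$$
In particular, $|x(t)|\le R:=\delta+2B$.

*Step 2: each sweep contracts.* Put $Q=\beta(2R)^{m-1}$ and
$$\kappa=\min\Big\{\frac14,\ \frac{\ln K}{2},\ \frac{\mu}{2^{m+2}\beta(2+Q)^2}\Big\},\qquad A=\max\{R,8B,4/\kappa\}.$$
Suppose that a sweep starts with $|x|=r\ge A\rho$. We claim that it ends with $|x|\le(1-\kappa)r$. This is clear if it ends with $|x|\le3r/4$. Otherwise, (16) gives $r/2\le|x|\le2r$ throughout the sweep, and we may assume $x>0$.

Take the stage $j$ given by S2 for $r/R\in[\rho,1]$. Then $a_j\le2\rho$ by (15), and $La_jT_jr^{m-2}\ge\mu$. Also,
$$\beta^{-1}(r/2)^{m-1}\le J'(x)\le\beta(2r)^{m-1}\le Qp_j.$$
By Lemma 2(c), this stage decreases $x$ by at least $2\kappa r-4\rho\ge\kappa r$. By Lemma 2(b), no other complete stage increases $x$. This proves the claim.

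A sweep starting with $|x|<A\rho$ ends with $|x|\le A\rho$, by Step 1. If $[t_0,t]$ contains exactly $k$ complete sweeps, then $k\ge(t-t_0)/16-2$, and (16) gives
$$|x(t)|\le e^{-\kappa k}|x(t_0)|+(A+4B)\rho.$$
The statement follows with $\lambda=\kappa/16$. ∎

It remains to build one schedule that is adapted to all degrees at once.

**Theorem 2.** *Every profile satisfying (6) is attained by a design with $|F_L|\le2L$. Every profile satisfying (5) is attained with fixed vector fields, namely by*
$$\dot x=L\cos\big(L^{1+\bar s}t+J(x)\big),\qquad\bar s=\sup_{m\in\mathcal M}s_m.\tag{17}$$

*Proof.* Put $\rho_m=L^{-s_m}$. The diagonal conditions give $\rho_m\ge\rho_m^{m-1}\ge1/L$. By Proposition 1, it suffices to find a schedule that is $(m,\rho_m,\mu_m)$-adapted for every $m\in\mathcal M$, with $\mu_m$ independent of $L$.

*Fixed vector fields.* The law (17) has the form (3) with the functions $\cos y$ and $\sin y$. It is a one-stage schedule with $h=1$, $p=L^{\bar s}$ and a duration $T\in[1,1+2\pi]$. Condition S1 holds because $\rho_mp\ge1$. Condition S2 holds with $\mu_m=1$, because $p\ge1$ and (5) gives
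$$LaTr^{m-2}\ge L^{1-\bar s-(m-2)s_m}\ge1\quad\text{for }r\ge\rho_m.$$

*General case.* Define
$$S(p)=\inf_{\ell\in\mathcal M}\big(\rho_\ell p+\rho_\ell^\ell\big),\qquad p_j=2^{-j},\qquad h_j=S(p_j),\qquad0\le j\le\log_2L.\tag{18}$$
Note that $S(p)\ge p/L$. For $m\in\mathcal M$ with $m\ge3$, put $r_{jm}=p_j^{1/(m-1)}$. Let $w_{jm}=r_{jm}/(Lh_j)$ if $r_{jm}\ge\rho_m$, and $w_{jm}=0$ otherwise. We first show that
$$\sum_jw_{jm}\le4m^2.\tag{19}$$

Let $\chi(u)=\min\{u,1/u\}$. For $r\ge\rho_m$, put
$$f_\ell(r)=\frac{r}{L(\rho_\ell r^{m-1}+\rho_\ell^\ell)}.$$
If the pair $(\ell,m)$ satisfies the first alternative in (6), then $L\rho_\ell\ge\rho_m^{2-m}$, so
$$f_\ell(r)\le(\rho_m/r)^{m-2}\le\chi(r/\rho_m).$$
Otherwise $\ell<m$ and $s_\ell\le\sigma(\ell,m)$. The last inequality gives $L\rho_\ell^\ell\ge b_\ell$, where $b_\ell:=\rho_\ell^{(\ell-1)/(m-1)}$. With $u=r/b_\ell$, it follows that
$$f_\ell(r)\le\frac{u}{1+u^{m-1}}\le\chi(r/b_\ell).$$

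Each nonzero $w_{jm}$ equals $\sup_\ell f_\ell(r_{jm})$. It is therefore at most $\sum_b\chi(r_{jm}/b)$, where $b$ ranges over at most $m-1$ numbers that do not depend on $j$. For each $b$, summing two geometric series gives
$$\sum_j\chi(r_{jm}/b)\le\frac{2}{1-2^{-1/(m-1)}}\le4(m-1).$$
This proves (19).

Let $T_j$ be the least positive multiple of $2\pi/(Lp_j)$ such that
$$T_j\ge\mathbf 1_{\{j=0\}}+\sum_{m\in\mathcal M,\ m\ge3}m^{-4}w_{jm}.$$
By (19),
$$\sum_jT_j\le1+4\sum_{m\ge3}m^{-2}+\frac{2\pi}{L}\sum_j2^j\le3+4\pi<16.$$
So we have a schedule, and S1 holds for every $m\in\mathcal M$ by the definition of $S$.

For $m=2$, stage $0$ gives S2, since $p_0=1$ and $La_0T_0\ge LS(1)\ge1$. For $m\ge3$ and $r\in[\rho_m,1]$, we have $1/L\le r^{m-1}\le1$. Hence some stage satisfies $r^{m-1}\le p_j<2r^{m-1}$. For this stage $r_{jm}\ge r\ge\rho_m$, and
$$La_jT_jr^{m-2}\ge\frac{r_{jm}\,r^{m-2}}{m^4p_j}\ge\frac1{2m^4}.$$
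Thus S2 holds with $\mu_m=1/(2m^4)$. ∎

**Remark 2.** Formal averaging of (17) gives a gradient flow with coefficient $L^{1-\bar s}/2$. For $\bar s<1$ this coefficient grows with $L$. There is therefore no conflict with the polynomial rates in [3], where it is fixed.

**Remark 3.** By (16), for large $L$ these designs never leave $|x-x^\ast|\le\delta+1$. Assumption 1 is needed only on this interval, since $J$ can be modified outside it.

Theorems 1 and 2 give the following answers to the two problems of [6].

**Corollary 1.** *Let $\mathcal M$ have a largest element $M$, and consider profiles with the optimal value $s_M=1/(M-1)$. The largest one attainable with fixed vector fields is $s_m\equiv1/(M-1)$. The largest one attainable by an arbitrary design is*
$$s_m=\frac{m_0-1}{m(m_0-2)+1}\bigg|_{m_0=M}=\sigma(m,M).$$

*Proof.* For the pair $(m,M)$, condition (5) reads $s_m\le1/(M-1)$. Condition (6) reads $s_m\le\sigma(m,M)$, because $\sigma(m,M)\ge1/(M-1)$. Conversely, the constant profile satisfies (5). The second profile satisfies (6), because $\sigma$ decreases in its second argument. ∎

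**Corollary 2.** *Let $\mathcal M$ be infinite. The profile $s_m=1/m$ is attainable, but not with fixed vector fields. If an attainable profile has $s_\ell>1/\ell$ for some $\ell$, then $\limsup_{m\to\infty}ms_m\le1-s_\ell$. In particular, it has $s_m<1/m$ for all large $m\in\mathcal M$.*

*Proof.* Since $1/\ell<\sigma(\ell,m)$, the profile $1/m$ satisfies (6). It violates (5) when $m>2\ell$. If $s_\ell>1/\ell$, then $s_\ell>\sigma(\ell,m)$ for all large $m$, and (6) forces $s_m\le(1-s_\ell)/(m-2)$. ∎

### C. Extension to the Multi-Variable Case

Let $x\in\mathbb R^n$. Let $F$ and the $g_i$ take values in $\mathbb R^n$, and use the Euclidean norm in (2) and (4). We now define degree $m$ by the following assumption.

**Assumption 2.** *$J\in C^2(\mathbb R^n;\mathbb R)$ is convex, has a minimizer $x^\ast$, and satisfies, for some $\beta\ge1$ and all $x$,*
$$J(x)-J^\ast\ge\beta^{-1}\|x-x^\ast\|^m,\qquad\|\nabla^2J(x)\|\le\beta\|x-x^\ast\|^{m-2}.$$

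**Theorem 3.** *With Assumption 2 in place of Assumption 1, a profile is attainable if and only if it satisfies (6). It is attainable with fixed vector fields if and only if it satisfies (5).*

*Proof.* The costs $v+\|x\|^m$ satisfy Assumption 2. The proofs of Lemma 1 and Theorem 1 apply to them unchanged, with the initial point $r$ replaced by $re_1$. This gives necessity.

For sufficiency, take the schedule of Theorem 2. Apply one sweep to $x_1$ with the other coordinates frozen, then one to $x_2$, and so on cyclically. We call $n$ such sweeps a *round*. The gain is $L$, and the schedule of (17) uses $2n$ fixed vector fields.

Fix $m$ and put $\rho=\rho_m$. Let $x^\ast=0$. We may take $J^\ast=0$, since an additive constant only changes the phases. Below, $c,C$ are positive constants that depend only on $n,m,\beta,\delta$ and may change from line to line.

Put $V=J^{1/m}$. The Hessian bound gives $\|\nabla J\|\le\beta\|x\|^{m-1}$, and convexity gives $\|x\|\|\nabla J\|\ge J$. Hence $V\asymp\|x\|$, $\|\nabla J\|\asymp V^{m-1}$, and $V$ is Lipschitz.

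*Step 1: excursions.* On the line of a sweep, $J$ is monotone on each side of a point $\hat x$ that minimizes it on that line. Consider a part of a stage spent on one side of $\hat x$. By Lemma 2(a) and (15), either the state moves at most $4\rho$ uphill, or $V^m$ grows by at most $4\pi\rho^m$. In both cases $V$ grows by at most $C\rho$. Step 1 of Proposition 1, with $V-V(\hat x)$ in place of $|x|$, now applies to each sweep. Hence
$$V(x(t_2))\le V(x(t_1))+C\rho\quad\text{for }t_1\le t_2\text{ in one round}.\tag{20}$$

*Step 2: some sweep starts on a steep slope.* Let $R\ge1$ bound $V$ on $\|x\|\le\delta$. Consider a round starting with $V=r\in[A\rho,R]$, where $A\ge R$ is a large constant. Let $x^0$ be its initial point and $x^i$ the state after its $i$th sweep. By (20), $\|x\|\le Cr$ during the round, and $J$ rises by at most $C\rho r^{m-1}$ between any two of its instants. Put
$$\varepsilon=\rho/r+r^{1-m}\max_i|\partial_iJ(x^{i-1})|.$$
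We claim that $\varepsilon\ge c$, and may assume $\varepsilon\le1$.

The function
$$\phi_i(u)=J(u)-J(x^{i-1})-\nabla J(x^{i-1})^\top(u-x^{i-1})$$
is nonnegative by convexity. Since $x^i-x^{i-1}$ is parallel to $e_i$, we have $\phi_i(x^i)\le C\varepsilon r^m$. Take a step of length $\sqrt\varepsilon\,r$ from $x^i$ against $\nabla\phi_i(x^i)$. Taylor's formula and the Hessian bound give
$$0\le C\varepsilon r^m-\sqrt\varepsilon\,r\,\|\nabla J(x^i)-\nabla J(x^{i-1})\|.$$
Thus each sweep changes $\nabla J$ by at most $C\sqrt\varepsilon\,r^{m-1}$. Together with the definition of $\varepsilon$, this gives $\|\nabla J(x^0)\|\le C\sqrt\varepsilon\,r^{m-1}$. Since $\|\nabla J(x^0)\|\ge cr^{m-1}$, the claim follows. For large $A$, some $i$ therefore satisfies $|\partial_iJ(x^{i-1})|\ge cr^{m-1}$.

*Step 3: contraction.* By the Hessian bound, there is a segment parallel to $e_i$, centered at $x^{i-1}$ and of length $cr$, on which $cr^{m-1}\le|\partial_iJ|\le Cr^{m-1}$. For large $A$, (20) prevents the $i$th sweep from reaching its uphill end.

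If the sweep reaches the downhill end, $J$ drops by at least $cr^m$. Otherwise it stays in the segment. Then, by Lemma 2(c), the stage given by S2 for $r/R$ moves the state at least $cr-4\rho$ downhill. For large $A$, $J$ again drops by at least $cr^m$.

In both cases, $V$ drops by at least $cr$ between two instants of the round. By (20), for large $A$ the round ends with $V\le(1-\kappa)r$, where $\kappa\in(0,1)$ is independent of $L$. A round starting with $V<A\rho$ ends with $V\le(A+C)\rho$, which is at most $R$ for large $L$. Rounds last at most $16n$, so iteration and (20) give (4). ∎

The cyclic law also covers separable costs $\sum_iJ_i(x_i)$ whose terms satisfy Assumption 1 with different degrees $m_i\in\mathcal M$. The frozen coordinates only shift the phase during a sweep. Proposition 1 therefore gives each coordinate its own residual $O(L^{-s_{m_i}})$.

### D. Laws with Memory

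Finally, we show that the trade-off is caused by the absence of memory. Let the velocity depend on the past of $y=J(x)$, and measure the gain with $\sup_{[0,t]}|y-\tilde y|$ on the right of (2). Put $h=L^{-2}$, $y_0=y(0)$ and $\underline y(t)=\min_{[0,t]}y$. Consider
$$\dot x=\begin{cases}L(y_0+h-y),&0\le t<1,\\-L(y_0+2h-y),&1\le t<2,\\L\min\{y_0+3h-y,\ y-\underline y\},&t\ge2.\end{cases}\tag{21}$$

**Proposition 2.** *The law (21) has gain at most $2L$. For every $m$ and every cost satisfying Assumption 1, it satisfies (4) with $CL^{-s_m}$ replaced by $C(\ln L/L)^{1/(m-1)}$.*

*Proof.* The gain bound is immediate. Let $x^\ast=0$, $J^\ast=0$, $L\ge3$ and $r=|x(0)|\le\delta$. In the $k$th time interval of (21), the set $\{J\le Y_k\}$ with $Y_k=y_0+kh$ is invariant. Hence $|x(t)|\le C(r+h^{1/m})$, where $h^{1/m}\le L^{-1/(m-1)}$. This settles the case $r^{m-1}\le A\ln L/L$, for any fixed $A\ge1$.

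Otherwise $h\le r^m$, so $Y_k\asymp r^m$. Crossing $\{J\le Y_k-h\}$ at speed $L(Y_k-J)$ then takes time at most $C\ln L/(Lr^{m-1})$. Indeed, the part where $J\le Y_k/2$ has length at most $Cr$, and the speed there is at least $LY_k/2$. On the rest, $|J'|\ge cr^{m-1}$ and $\int dJ/(Y_k-J)\le\ln(Y_k/h)\le C\ln L$. For large $A$, the crossing time is less than $1$.

The $k$th time interval starts in $\{J\le Y_k-h\}$. Therefore $x(1)\ge0\ge x(2)$, and $\underline y=0$ for $t\ge2$. By $t=3$ we have $J\le Y_3/2$. From then on, $x\le0$ and $\dot x=LJ(x)\ge L|x|^m/(m\beta)$. Thus $|x(t)|\le CL^{-1/(m-1)}$ for $t\ge4$, which completes the estimate. ∎

## IV. Examples

### A. Degrees Two, Four and Six

The non-polynomial costs simulated in [6] have degrees $2,4,6$ on bounded intervals, so Remark 3 applies to them. The table lists the exponents $s_m$ given by our theorems. A larger exponent means a smaller residual.

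| Setting | $m=2$ | $m=4$ | $m=6$ |
|---|---|---|---|
| Best for a known degree | $1$ | $1/3$ | $1/5$ |
| Best with fixed vector fields and $s_6=1/5$ | $1/5$ | $1/5$ | $1/5$ |
| Best memoryless design with $s_6=1/5$ | $5/9$ | $5/17$ | $1/5$ |
| No bound on the degree (Corollary 2) | $1/2$ | $1/4$ | $1/6$ |

The second row is attained by $\dot x=\omega^{5/6}\cos(\omega t+J(x))$ with $\omega=L^{6/5}$. Its amplitude and frequency have the same order as in the fifth-order design of [6], and it needs no non-resonance condition. The last two rows use dither frequencies $Lp_j\le L$.

Our designs also apply to $J=x^2+x^3+x^4$, which has degree two on bounded intervals. Here $J'''(0)\ne0$, so for $q\ge1$ the minimizer is not an equilibrium of the combined Lie bracket system.

### B. A Discontinuous Trade-Off

Let $\mathcal M=\{2,4\}$ and $s_2\in(0,1)$. With fixed vector fields, the largest attainable $s_4$ is $\min\{1/3,(1-s_2)/2\}$. For arbitrary designs, it is
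$$s_4=\begin{cases}1/3,&s_2\le3/5,\\(1-s_2)/2,&s_2>3/5.\end{cases}$$
Thus the residual on quadratic costs can be lowered from $L^{-1/3}$ to $L^{-3/5}$ with no loss of exponent on quartic costs. Any further increase of $s_2$ makes the best quartic exponent fall from $1/3$ to below $1/5$.

## V. Conclusion and Future Work

We have characterized the residual exponents that one memoryless ES design can attain, at exponential rates independent of its gain, on costs of several degrees with unknown optimal value. At the optimal accuracy for its highest degree, the oscillation exponent of the combined Lie bracket design cannot be improved by any choice of dithers or fixed vector fields. It can be improved, to the value in Corollary 1, by letting the vector fields depend on the gain. The same construction handles a completely unknown degree with Pareto optimal exponents.

These results concern exponents. The constants depend on the cost and have not been optimized, and we have not tested the designs numerically. It remains open which profiles are attainable with a prescribed number of filter states, and whether convexity can be dropped from Theorem 3.
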